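\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Exp}{\mathtt{Exp}}
\newcommand{\grad}{\mathtt{grad}}

\title{Adaptive Single-Loop Minimax Methods Can Need $\epsilon^{-2}$ Iterations\\ on Strongly-Convex--Strongly-Concave Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TiAda and its Riemannian version RAGDA compute a primal and a dual stepsize from cumulative squared gradient norms. With exact gradients and decay exponents $0<\beta<\alpha<1$, they find an $\epsilon$-stationary point of a smooth nonconvex--strongly-concave problem in $\cO(\epsilon^{-2})$ iterations. We show that this bound is tight even for strongly-convex--strongly-concave quadratics, where tuned constant stepsizes need only $\cO(\log(1/\epsilon))$ iterations. For any hyperparameters with $\alpha,\beta\in(0,1)$, we construct such quadratics in dimension $\cO(\log(1/\epsilon))$, with condition number and initial distance bounded independently of $\epsilon$, on which none of the first $\Omega(\epsilon^{-2})$ iterates is $\epsilon$-stationary. The same holds for every analytic, decreasing rule of this type that converges on a standard family of nonconvex quadratics. In contrast, a rule with a fixed stepsize ratio needs only $\tilde{\cO}(\epsilon^{-1})$ iterations in this dimension. For $\beta<\alpha$, the lower bound also holds for Gaussian initial points in dimension $\cO(\epsilon^{-2})$, and for each $n$ we give one quadratic in $2n+1$ variables and one initial point for which the gradient norm has exact order $t^{-1/2-1/(4n)}$. The last example extends to curved spaces when the dual manifold is Hadamard with a line factor.
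\end{abstract}

\section{Introduction}
Adaptive stepsizes allow gradient descent ascent to solve
\begin{equation}\label{eq.problem}
\min_{x\in\cM_x}\max_{y\in\cM_y} f(x,y)
\end{equation}
without knowing the smoothness or strong concavity constants of $f$. The method RAGDA of \citet{wang2026}, which is TiAda \citep{li2023} when the manifolds are Euclidean, stores the sums $v^x,v^y$ of past squared gradient norms and uses the stepsizes
\begin{equation}\label{eq.ragda}
\eta=\frac{\eta^x}{\max\{v^x,v^y\}^{\alpha}},\qquad \gamma=\frac{\eta^y}{(v^y)^{\beta}}
\end{equation}
for $x$ and $y$. For $0<\beta<\alpha<1$ and exact gradients, its complexity on nonconvex--strongly-concave problems is $\cO(\epsilon^{-2})$. One would hope that an adaptive method runs faster when the problem is easy. This paper tests that hope on the easiest instances of \eqref{eq.problem}: quadratics that are strongly convex in $x$ and strongly concave in $y$. Two small examples show what is at stake.

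\subsection{Motivating examples}
\paragraph{Why the stepsize ratio has to move.}
\citet{yang2022} consider the nonconvex--strongly-concave functions
\begin{equation}\label{eq.yang}
f_\ell(x,y)=-\tfrac12(y-\ell x)^2,\qquad \ell>0.
\end{equation}
One step multiplies the gradient by $1+\eta\ell^2-\gamma$. A method that does not know $\ell$ must therefore be able to change $\gamma/\eta$. This is the purpose of the two exponents in \eqref{eq.ragda}.

\paragraph{What a moving ratio permits.}
Take $\alpha=2/3$, $\beta=1/3$, $\eta^x=\eta^y=2$ and
\begin{equation}\label{eq.small}
f(x,y)=\tfrac14x^2+\tfrac{1}{2\sqrt2}\,xy-\tfrac58y^2 .
\end{equation}
While $v^y\ge v^x$, the iteration matrix $J$ depends only on $S=(v^y)^{1/3}$, and
\[
\det(I+J)=4S^{-3}(S-1)^2\left(S+\tfrac34\right).
\]
At $S=1$ its eigenvalues are $-1$ and $-1/2$. Thus a stable iteration moves \emph{towards} instability as both stepsizes shrink, and touches the stability boundary tangentially. This cannot happen when the ratio is fixed. We will make the contact as flat as we wish while keeping the condition number bounded.

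\subsection{Related works}
The known $\Omega(\epsilon^{-2})$ lower bounds for nonconvex--strongly-concave problems \citep{zhang2021,li2021} use nonconvex chains whose dimension is polynomial in $1/\epsilon$. They do not apply to our class, which other methods solve at a linear rate. \citet{li2022} and \citet{ha2026} study how much time-scale separation gradient descent ascent needs in order to converge. We study the cost of the mechanism that finds this separation.

The closest results concern AdaGrad-Norm \citep{ward2020} in minimization. For strongly convex functions, \citet{xie2020} prove linear convergence once the stepsize is below a threshold. Their bound on the preceding stage is $\cO(\epsilon^{-2})$ when $\epsilon$ measures the gradient norm, and a bound of the same order appears in the inner loop of \citet{shi2025}. These are upper bounds. \citet{bojovic2026} prove a lower bound for AdaGrad on composite problems, where the accumulated gradients do not vanish. In our examples they do. Whether the limit of an adaptive gain is stabilizing is also a classical question in control \citep{townley1996}. We know of no earlier lower bound of order $\epsilon^{-2}$ for \eqref{eq.ragda} on strongly-convex--strongly-concave quadratics, or in logarithmic dimension.

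Our construction borrows two tools. The first is the divided-difference kernel of \citet{loewner1934}, evaluated at a matrix by Agler's hereditary calculus; see \citet{agler2012} for related kernels in several variables. The second is the large pseudospectrum of a Jordan block \citep{trefethen2005}.

\subsection{Main contributions}
All our results concern exact gradients and the iterates themselves, as does Theorem~1 of \citet{wang2026}. They do not cover averaged or extrapolated outputs.

Our main result, Theorem~\ref{the.lower}, is an $\Omega(\epsilon^{-2})$ lower bound on strongly-convex--strongly-concave quadratics of dimension $\cO(\log(1/\epsilon))$. The conditioning and the initial distance are bounded in terms of the stepsize rule alone. It applies to \eqref{eq.ragda} for all $\alpha,\beta\in(0,1)$, including the choice $\alpha=\beta=1/2$ in the experiments of \citet{wang2026}, and it is tight for $\beta<\alpha$. Theorem~\ref{the.dichotomy} shows that every analytic, decreasing function of $(v^x,v^y)$ used as a stepsize rule either fails on some $f_\ell$ or obeys the same bound. Theorem~\ref{the.fixed} shows that the two alternatives really differ: a rule with a fixed ratio needs $\cO(d^3\epsilon^{-1}\log(1/\epsilon))$ iterations in dimension $d$.

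For RAGDA with $\beta<\alpha$ we prove two further results. The lower bound holds for Gaussian initial points if dimension $\cO(\epsilon^{-2})$ is allowed (Theorem~\ref{the.random}). A single quadratic, with a suitably chosen initial point, gives the rate $t^{-1/2-1/(4n)}$, and this example carries over to Hadamard dual manifolds with a line factor, such as the positive definite matrices (Theorem~\ref{the.single}).

\section{Preliminaries: cumulative stepsize rules}
A \emph{cumulative rule} consists of an initial value $v_0\in(0,\infty)^2$ and two positive functions $\eta,\gamma$ of $v=(v^x,v^y)\in(0,\infty)^2$. With $g^x_t=\grad_xf(x_t,y_t)$, $g^y_t=\grad_yf(x_t,y_t)$ and $g_t=(g^x_t,g^y_t)$, it generates
\begin{equation}\label{eq.method}
\begin{gathered}
v_{t+1}=v_t+\left(\|g^x_t\|^2,\|g^y_t\|^2\right),\\
x_{t+1}=\Exp_{x_t}\!\left(-\eta(v_{t+1})g^x_t\right),\qquad
y_{t+1}=\Exp_{y_t}\!\left(\gamma(v_{t+1})g^y_t\right).
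\end{gathered}
\end{equation}
RAGDA is the rule \eqref{eq.ragda}, here with the exponential map as its retraction. Except in Section~\ref{sec.single}, the manifolds are Euclidean and $\Exp_x(u)=x+u$.

\begin{definition}
The class $\cQ(L,\mu)$ consists of the games $f(x,y)=\frac12x^\top A_xx+x^\top By-\frac12y^\top A_yy$ with $A_x,A_y\succeq\mu I$ and $\|\nabla^2f\|\le L$. The dimension of a game is its total number of variables. We write $T_\epsilon$ for the first $t$ such that $\|g^x_t\|\le\epsilon$ and $\|g^y_t\|\le\epsilon$.
\end{definition}

The solution of each such game is the origin. Constant stepsizes $\eta=\gamma=\mu/L^2$ give $T_\epsilon=\cO(\log(1/\epsilon))$ on this class.

We next state the property of a rule that we exploit. For $\theta>0$, let
\[
w_\theta(v)=\left(\frac{\theta}{\eta(v)},\frac1{\gamma(v)}\right),\qquad
q_v(\theta)=\left\langle w_\theta(v),\ \theta\,\nabla\log\eta(v)-\nabla\log\gamma(v)\right\rangle .
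\]
The function $q_v$ is a polynomial of degree at most two. The equation $q_v(\theta)=0$ says that $\log\gamma$ changes $\theta$ times as fast as $\log\eta$ when $v$ moves in the direction $w_\theta$.

\begin{assumption}[Moving ratio]\label{ass.ratio}
There is a point $v_*>v_0$ (componentwise) near which $\eta$ and $\gamma$ are real analytic, and $q_{v_*}$ has a simple root $\theta\in(0,\infty)\setminus\{1\}$ with $\langle w_\theta(v_*),\nabla\eta(v_*)\rangle<0$.
\end{assumption}

\begin{lemma}\label{le.ragda}
RAGDA satisfies Assumption~\ref{ass.ratio} for all $\alpha,\beta\in(0,1)$ and all positive $\eta^x,\eta^y,v_0^x,v_0^y$.
\end{lemma}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and those in $\cO(\cdot)$ and $\asymp$ depend only on the rule and on $v_*$. In particular, they do not depend on the dimension. All proofs are in the appendices.

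\section{A lower bound for cumulative rules}
The plan is to build a game whose iteration matrix has an eigenvalue extremely close to $-1$ along a whole arc of values of $v$. An oscillation of amplitude $r$ then persists until $v$ has crossed the arc. Since $v$ moves by about $r^2$ per step, this takes about $r^{-2}$ steps.

\subsection{Instance design}\label{sec.design}
Suppose Assumption~\ref{ass.ratio} holds. Exchanging the players and negating $f$ preserves the assumption and replaces $\theta$ by $1/\theta$, so we may take $\theta<1$. Put $\eta_*=\eta(v_*)$, $\gamma_*=\gamma(v_*)$ and
\[
P(v)=\eta_*/\eta(v),\qquad S(v)=\gamma_*/\gamma(v).
\]
By the implicit function theorem, the root $\theta$ extends to an analytic function $\theta(v)$. Let $\Gamma$ be the integral curve of the vector field $w_{\theta(v)}(v)$ through $v_*$. Near $v_*$, the function $P$ has positive derivative along $\Gamma$, and $d\log S=\theta(v)\,d\log P$. Hence there is an analytic function $\varphi$ with
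\begin{equation}\label{eq.curve}
S=\varphi(P)\quad\text{and}\quad P\varphi'(P)=\theta(v)S\quad\text{on }\Gamma;\qquad \varphi(1)=1,\quad\varphi'(1)=\theta .
\end{equation}

We use the scaled variable $z=(X,Y)=(\sqrt{2/\eta_*}\,x,\sqrt{2/\gamma_*}\,y)$ and write $f=\frac12z^\top Hz$. One step of \eqref{eq.method} becomes
\begin{equation}\label{eq.step}
z_{t+1}=-(I-2G)z_t,\qquad G=I+K^{-1}H,\qquad K=\begin{pmatrix}-PI&0\\0&SI\end{pmatrix},
\end{equation}
with $P$ and $S$ evaluated at $v_{t+1}$. We want $G$ to be nearly singular whenever $S=\varphi(P)$.

Write $\varphi(1+\tau)=\sum_j\varphi_j\tau^j$ and fix $k\in(0,1/2]$ with $k|\varphi_2|\le\theta/2$. Let $N$ be the $n\times n$ shift, $N(u_1,\dots,u_n)=(u_2,\dots,u_n,0)$. For a small $\rho>0$, set
\[
W=\rho N,\qquad \Psi=\sum_{j\ge0}\varphi_jW^j,\qquad
\Lambda=\sum_{i,j\ge0}\varphi_{i+j+1}(W^\top)^iW^j,\qquad E=\Lambda^{1/2}.
\]
Our game is given by
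\begin{equation}\label{eq.game}
H=\begin{pmatrix}A_x&B\\B^\top&-A_y\end{pmatrix},\qquad
\begin{aligned}
A_y&=(1+\theta k)I,\qquad B=E^{-1}(A_y-\Psi^\top),\\
A_x&=E^{-1}\left(\Lambda(I+W)+\Psi^\top-A_y\right)E^{-1}.
\end{aligned}
\end{equation}
Direct multiplication gives
\begin{equation}\label{eq.intertwine}
H\begin{pmatrix}Eu\\u\end{pmatrix}=\begin{pmatrix}E(I+W)u\\-\Psi u\end{pmatrix}\qquad\text{for all }u\in\R^n .
\end{equation}
If $Wu=(P-1)u$ and $S=\varphi(P)$, this says that $(Eu,u)$ lies in the kernel of $G$. The only eigenvalue of $W$ is zero, but every number in $[-\rho/2,\rho/2]$ is an eigenvalue up to an error of $\rho2^{-n}$. Example \eqref{eq.small} is the case $n=1$, $\theta=k=1/2$.

\begin{lemma}\label{le.spectrum}
Let $\varphi$ be analytic near $1$, with $\varphi(1)=1$ and $\varphi'(1)=\theta\in(0,1)$. There are $\rho,\chi>0$ and a disc $U$ about $(1,1)$ of radius at most $\rho/2$ such that the following hold for every $n\ge1$, with constants depending only on $\varphi$ and $k$.
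\begin{itemize}
\item[(a)] The matrix $H$ is symmetric, $A_x,A_y\succeq\frac25I$ and $\|H\|\le2$.
\item[(b)] For $(P,S)\in U$ there is a matrix $cI\preceq Q\preceq CI$ such that $\hat G=Q^{1/2}GQ^{-1/2}$ is symmetric. Its least eigenvalue $\sigma$ satisfies $|\sigma|\le\chi/2$, and the other eigenvalues lie in $[\chi,1-\chi]$. The matrices $Q^{\pm1/2}$, the number $\sigma$ and a unit eigenvector $\hat e$ for $\sigma$ are Lipschitz on $U$.
\item[(c)] Let $(P,S)\in U$ with $S=\varphi(P)$. Put $\zeta=(P-1)/\rho$ and $e=(e_X,e_Y)=Q^{-1/2}\hat e$. Then
\[
\sigma\asymp|\zeta|^{2n},\qquad \|e_X\|^2=\varphi'(P)\|e_Y\|^2+\cO(|\zeta|^n).
\]
\end{itemize}
\end{lemma}

Along the curve, the iteration therefore has no expanding direction and exactly one slow direction. The last identity in (c) will show that the slow oscillation pushes $v$ along $\Gamma$.

We sometimes \emph{pad} the game with uncoupled primal or dual coordinates, whose diagonal entries in $H$ are $1/2$ or $-1/2$, respectively. The original $2n$ coordinates are then called the \emph{core}. One step multiplies a padded coordinate by $1-1/P$ or $1-1/S$. Lemma~\ref{le.spectrum} remains valid after padding, with $Q$ extended by the identity and $\hat e$ by zeros.

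\subsection{Complexity analysis}
Let $\bar v_t=v_{t+1}$ be the value used in step $t$, and regard $Q,\sigma,\hat e,e$ as functions of $v$. We split the iterate into a slow coefficient $m_t$ and a remainder of size $h_t$:
\[
\hat z_t=(-1)^tQ(\bar v_t)^{1/2}z_t,\qquad m_t=\langle\hat e(\bar v_t),\hat z_t\rangle,\qquad
h_t=\|\hat z_t-m_t\hat e(\bar v_t)\|,\qquad a_t=|m_t|+h_t .
\]
Since $\langle(X,-Y),Hz\rangle\ge\frac25\|z\|^2$, we have $a_t\asymp\|z_t\|\asymp\|g_t\|$. The next lemma shows that the change of stepsizes perturbs this splitting only at third order.

\begin{lemma}\label{le.step}
There are a ball $V$ about $v_*$ and a constant $a_*>0$ such that, whenever $\bar v_t\in V$ and $a_t\le a_*$,
\[
|m_{t+1}-(1-2\sigma(\bar v_t))m_t|\le Ca_t^3,\qquad
h_{t+1}\le(1-2\chi)h_t+Ca_t^3,\qquad
\|\bar v_{t+1}-\bar v_t\|\le Ca_t^2 .
\]
This remains true if \eqref{eq.step} holds up to an error $\cO(\|z_t\|^3)$ and the gradient norms are changed by factors $1+\cO(\|z\|^2)$.
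\end{lemma}

Summing these estimates over $c\epsilon^{-2}$ steps gives the main result.

\begin{theorem}\label{the.lower}
Suppose a cumulative rule satisfies Assumption~\ref{ass.ratio}, and put
\[
L=\frac{4}{\min\{\eta_*,\gamma_*\}},\qquad \mu=\frac{4}{5\max\{\eta_*,\gamma_*\}} .
\]
There are $R,c>0$ such that, for every sufficiently small $\epsilon>0$, some game in $\cQ(L,\mu)$ of dimension $\cO(\log(1/\epsilon))$ and some initial point of norm at most $R$ satisfy
\[
T_\epsilon\ge c\,\epsilon^{-2}.
\]
In particular, this holds for RAGDA with any $\alpha,\beta\in(0,1)$.
\end{theorem}

\begin{remark}
For RAGDA with $\alpha\ne\beta$, $\eta^x=\eta^y$ and $v^x_0,v^y_0<1$, we may take $v_*^x<v_*^y=1$. The condition number is then $L/\mu=5$.
\end{remark}

The matching upper bound is Theorem~3.1 of \citet{li2023}. We include a short proof for quadratics, to confirm that its constant is uniform over our class.

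\begin{proposition}\label{pro.upper}
Run RAGDA with $0<\beta<\alpha<1$ on a game in $\cQ(L,\mu)$ from a point of norm at most $R$. Then $\sum_t\|g_t\|^2$ is bounded in terms of $L,\mu,R$ and the hyperparameters. Hence the worst-case complexity over the class in Theorem~\ref{the.lower} is $\Theta(\epsilon^{-2})$.
\end{proposition}

\subsection{The price of a moving ratio}
One might try to escape Theorem~\ref{the.lower} by changing the formula \eqref{eq.ragda}. Within the following class, this is possible only by giving up convergence on \eqref{eq.yang}.

\begin{theorem}\label{the.dichotomy}
Let $\eta,\gamma$ be real analytic on $(0,\infty)^2$ and nonincreasing in each argument, with $\partial\eta/\partial v^x<0$ and $\partial\gamma/\partial v^y<0$. For every $v_0$, at least one of the following holds.
\begin{itemize}
\item[(i)] For some $\ell>0$, the gradient of $f_\ell$ is constant along the iterates from every initial point.
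\item[(ii)] Assumption~\ref{ass.ratio} holds, and so does the lower bound of Theorem~\ref{the.lower}.
\end{itemize}
\end{theorem}

AdaGrad-Norm with one accumulator shared by both players falls under (i). In return, it is polynomially faster on quadratics of logarithmic dimension.

\begin{theorem}\label{the.fixed}
Let $\eta=\eta^x(v^x+v^y)^{-\alpha}$ and $\gamma=\eta^y(v^x+v^y)^{-\alpha}$ with $0<\alpha<1$. For every game in $\cQ(L,\mu)$ of dimension $d$, every initial point of norm at most $R$ and every $\epsilon\le1/2$,
\[
T_\epsilon\le C\,d^3\epsilon^{-1}\log(1/\epsilon),
\]
where $C$ depends only on $L,\mu,R$ and the hyperparameters. Moreover, each trajectory converges linearly, at a rate that may depend on the trajectory.
\end{theorem}

\section{Sharper results for RAGDA}\label{sec.sharper}
In this section the rule is \eqref{eq.ragda} with $0<\beta<\alpha<1$. Fix $v_*=(v_0^x,v_*^y)$ with $v_*^y>\max\{v_0^x,v_0^y\}$, and define $P,S$ as before. Near $v_*$ both stepsizes depend only on $v^y$, and $S=P^{\beta/\alpha}$ holds identically. We use the game \eqref{eq.game} with $\varphi(P)=P^{\beta/\alpha}$, to which Lemmas~\ref{le.spectrum} and~\ref{le.step} apply. The stepsizes now stay on the curve $S=\varphi(P)$ by themselves, which leaves more freedom in the initial point.

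\subsection{Random initial points}
\begin{theorem}\label{the.random}
Let $0<\beta<\alpha<1$. There are $L,\mu,R>0$, depending only on the hyperparameters, with the following property. For every $p\in(0,1)$ there is $c_p>0$ such that, for all sufficiently small $\epsilon$, some game in $\cQ(L,\mu)$ of dimension $d=\cO(\epsilon^{-2})$ satisfies $T_\epsilon\ge c_p\epsilon^{-2}$ with probability at least $p$ when the initial point is a centered Gaussian with covariance $(R^2/d)I$.
\end{theorem}

The extra coordinates serve only to make the slow component of the initial point have size about $\epsilon$.

\subsection{A single instance, on flat or curved spaces}\label{sec.single}
The games above depend on $\epsilon$. We finally show that RAGDA, unlike the rule in Theorem~\ref{the.fixed}, can be slow forever on one game.

\begin{theorem}\label{the.single}
Let $0<\beta<\alpha<1$ and $n\ge1$. In each of the following settings there are a function $f$ and an initial point for which RAGDA converges and
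\[
\|g_t\|\asymp t^{-\frac12-\frac1{4n}}\qquad(t\ge1),
\]
with constants depending on the instance.
\begin{itemize}
\item[(a)] The function $f$ is a strongly-convex--strongly-concave quadratic on $\R^n\times\R^{n+1}$.
\item[(b)] The manifold $\cM_x$ is any complete manifold of dimension at least $n$, and $\cM_y=\cN\times\R$, where $\cN$ is any Hadamard manifold of dimension at least $n$. The function $f$ is $C^\infty$, geodesically strongly concave in $y$, independent of $x$ outside a compact subset of $\cM_x$, and geodesically strongly convex in $x$ near the limit point.
\end{itemize}
\end{theorem}

\begin{remark}
On these instances $T_\epsilon\asymp\epsilon^{-4n/(2n+1)}$. The positive definite matrices with the affine-invariant metric have the form $\cN\times\R$, with the log-determinant along the line. When $\cN$ is Euclidean, the function in (b) satisfies Assumptions~1--3 and~7 of \citet{wang2026}. Thus their second-order smoothness assumption does not improve the deterministic exponent of RAGDA. For curved $\cN$, the Lipschitz bounds hold for $y$ in any bounded set.
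\end{remark}

\section{Conclusion}
We showed that the $\cO(\epsilon^{-2})$ complexity of RAGDA and TiAda is attained on strongly-convex--strongly-concave quadratics with bounded condition number and logarithmic dimension. Among analytic, decreasing cumulative rules, this loss is forced by convergence on the family \eqref{eq.yang}.

We do not know the slowest possible rate in a given dimension, or whether a single quadratic can give sublinear convergence from a set of initial points of positive measure. Methods that use more information, such as the line searches of \citet{ma2026}, lie outside our model. We have not addressed the rates under gradient noise.

\appendix
\section{Useful lemmas}
We use four standard facts about symmetric matrices, all with dimension-free constants in operator norm.
\begin{itemize}
\item Ordered eigenvalues are $1$-Lipschitz (Weyl).
\item The square root and its inverse are Lipschitz on $\{Q\succeq cI\}$.
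\item A unit eigenvector for a simple eigenvalue of a smooth family has derivative bounded by the derivative of the matrix divided by the spectral gap.
\item If $Z$ is invertible, each ordered eigenvalue of $Z^\top FZ$ equals the corresponding eigenvalue of $F$ times a factor in $[\|Z^{-1}\|^{-2},\|Z\|^2]$. This is Ostrowski's theorem \citep[Theorem~4.5.9]{horn2013}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{le.ragda}]
If $\alpha\ne\beta$, take $v_*>v_0$ with $v_*^y>v_*^x$. There $q_v(\theta)=(\beta-\alpha\theta)/(\gamma v^y)$, with root $\beta/\alpha\neq1$. If $\alpha=\beta$, take $v_*>v_0$ with $v_*^x>v_*^y$. There $q_v(\theta)=\alpha/(\gamma v^y)-\alpha\theta^2/(\eta v^x)$. Its positive root satisfies $\theta^2=(\eta^x/\eta^y)(v^x/v^y)^{1-\alpha}$, which exceeds $1$ when $v_*^x$ is large. In both cases the root is simple and $\eta$ has negative derivative along $w_\theta$.
\end{proof}

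\begin{proof}[Proof of Lemma~\ref{le.spectrum}]
Let $|P-1|,|S-1|\le\rho/2$, and put $\tau=P-1$ and $D=W-\tau I$. In Steps 1--3, constants are independent of both $n$ and $\rho$, and $\rho$ is taken small.

\emph{Step 1: two identities.} Let $\phi(a)=\varphi(1+a)$. Its divided differences satisfy
\[
(b-a)\,\phi[a,b]=\phi(b)-\phi(a),\qquad
\phi[a,b](b-\tau)-\phi(b)+\phi(\tau)=(a-\tau)\,\phi[a,b,\tau]\,(b-\tau).
\]
Apply the linear map $a^ib^j\mapsto(W^\top)^iW^j$ to these power series. It turns multiplication by $a$ into left multiplication by $W^\top$, and multiplication by $b$ into right multiplication by $W$. It sends $\phi[a,b]$ to $\Lambda$. Therefore
\begin{equation}\label{eq.identities}
\Lambda W-W^\top\Lambda=\Psi-\Psi^\top,\qquad \Lambda D-\Psi+\varphi(P)I=D^\top\Lambda_2D,
\end{equation}
where $\Lambda_2=\sum_{i,j,l\ge0}\varphi_{i+j+l+2}\,\tau^l(W^\top)^iW^j$. Both $\Lambda$ and $\Lambda_2$ are symmetric. Since $|\varphi_j|\le C^j$ and $\|W\|\le\rho$,
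\[
\Lambda=\theta I+\cO(\rho),\qquad\Psi=I+\cO(\rho),\qquad\Lambda_2=\varphi_2I+\cO(\rho).
\]
In particular $E$ is well defined. The first identity in \eqref{eq.identities} shows that $A_x$ is symmetric. Moreover,
\[
A_x=(1-k)I+\cO(\rho),\qquad B=k\sqrt\theta\,I+\cO(\rho).
\]
As $1-k\ge1/2$ and $1+\theta k+k\sqrt\theta<2$, part (a) follows.

\emph{Step 2: symmetrization.} Put $F=H+K=KG$, $\lambda=2/(k(1-\theta))$ and $Q=K-\lambda F$. Up to $\cO(\rho)$, the matrices $F$, $G$ and $Q$ consist of $n$ copies of
\[
k\begin{pmatrix}-1&\sqrt\theta\\ \sqrt\theta&-\theta\end{pmatrix},\qquad
k\begin{pmatrix}1&-\sqrt\theta\\ \sqrt\theta&-\theta\end{pmatrix},\qquad
\frac1{1-\theta}\begin{pmatrix}1+\theta&-2\sqrt\theta\\-2\sqrt\theta&1+\theta\end{pmatrix},
\]
respectively. The third has positive trace and determinant $1$, so $cI\preceq Q\preceq CI$. The matrix $QG=F-\lambda FK^{-1}F$ is symmetric, and hence so is $\hat G$. The second block has eigenvalues $0$ and $k(1-\theta)$. By Weyl's inequality, the eigenvalues $\sigma_1\le\dots\le\sigma_{2n}$ of $\hat G$ satisfy
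\begin{equation}\label{eq.clusters}
\sigma_j=\cO(\rho)\quad(j\le n),\qquad \sigma_j=k(1-\theta)+\cO(\rho)\quad(j>n).
\end{equation}

\emph{Step 3: the small eigenvalues on the curve.} Let $S=\varphi(P)$ and write $z=(Eu+w,u)$. By \eqref{eq.intertwine} and \eqref{eq.identities},
\begin{align*}
z^\top Fz&=(Du)^\top\Lambda_2Du+2w^\top EDu-w^\top(PI-A_x)w\\
&=(Du)^\top\Sigma\,Du-\tilde w^\top(PI-A_x)\tilde w,
\end{align*}
where $\tilde w=w-(PI-A_x)^{-1}EDu$ and $\Sigma=\Lambda_2+E(PI-A_x)^{-1}E$. Here $PI-A_x=kI+\cO(\rho)$ and $\Sigma=(\varphi_2+\theta/k)I+\cO(\rho)$. Both are uniformly positive definite, by the choice of $k$. The map $(u,\tilde w)\mapsto Q^{1/2}z$ is bounded and has a bounded inverse. By Ostrowski's theorem and the min-max principle, the $n$ largest eigenvalues of $Q^{-1/2}FQ^{-1/2}$ are within constant factors of $s_1^2\le\dots\le s_n^2$, where the $s_j$ are the singular values of $D$.

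On the other hand, $Q=K(I-\lambda G)$ gives $Q^{-1/2}FQ^{-1/2}=(I-\lambda\hat G)^{-1}\hat G$. By \eqref{eq.clusters}, its eigenvalues $\sigma_j/(1-\lambda\sigma_j)$ equal $\sigma_j(1+\cO(\rho))$ for $j\le n$ and $-k(1-\theta)+\cO(\rho)$ for $j>n$. Thus
\begin{equation}\label{eq.singular}
\sigma_j\asymp s_j^2\qquad(j\le n).
\end{equation}
On the hyperplane $u_1=0$ we have $\|Du\|\ge\rho\|u\|/2$, so $s_2\ge\rho/2$ if $n\ge2$. With $\zeta=\tau/\rho$, the vector $u_\zeta=(1,\zeta,\dots,\zeta^{n-1})$ has $1\le\|u_\zeta\|\le2$ and $\|Du_\zeta\|=\rho|\zeta|^n$. For $\tau\ne0$, the inverse $D^{-1}=-\tau^{-1}\sum_{j<n}(N/\zeta)^j$ has norm at most $2/(\rho|\zeta|^n)$. Hence
\begin{equation}\label{eq.least}
\tfrac12\rho|\zeta|^n\le s_1\le\rho|\zeta|^n .
\end{equation}

\emph{Step 4: conclusion.} Now fix $\rho$. At $(P,S)=(1,1)$ we have $\sigma_1=0$, and the other eigenvalues lie in $[2\chi,3/4]$ for some $\chi\in(0,1/8]$ independent of $n$. The derivatives of $\hat G$ in $(P,S)$ are bounded uniformly in $n$. Part (b) follows on a small disc $U$. The first claim in (c) follows from \eqref{eq.singular} and \eqref{eq.least}.

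For the second claim, note that $\|(W^j-\tau^jI)u_\zeta\|\le j\rho^{j-1}\|Du_\zeta\|$ for every $j\ge1$. Summing the series for $\Psi$ and $\Lambda$ gives
\[
\Psi u_\zeta=\varphi(P)u_\zeta+\cO(|\zeta|^n),\qquad
\|Eu_\zeta\|^2=\varphi'(P)\|u_\zeta\|^2+\cO(|\zeta|^n).
\]
Let $b=(Eu_\zeta,u_\zeta)$. The first estimate and \eqref{eq.intertwine} give $\|Fb\|=\cO(|\zeta|^n)$, so $\|\hat GQ^{1/2}b\|=\cO(|\zeta|^n)$. By (b), the component of $Q^{1/2}b$ orthogonal to $\hat e$ is $\cO(|\zeta|^n)$. Since $\|b\|\asymp1$, we get $e=\pm b/\|Q^{1/2}b\|+\cO(|\zeta|^n)$. The second estimate now proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.step}]
We have $\|z_{t+1}\|\le Ca_t$, so $\|\bar v_{t+1}-\bar v_t\|\le\|g_{t+1}\|^2\le Ca_t^2$. If $V$ and $a_*$ are small, $(P,S)$ lies in $U$ at both $\bar v_t$ and $\bar v_{t+1}$. By \eqref{eq.step},
\[
(-1)^{t+1}Q(\bar v_t)^{1/2}z_{t+1}=(I-2\hat G(\bar v_t))\hat z_t+\cO(a_t^3).
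\]
The matrix $I-2\hat G$ multiplies $\hat e$ by $1-2\sigma$ and has norm at most $1-2\chi$ on the orthogonal complement. Replacing $\bar v_t$ by $\bar v_{t+1}$ in $Q^{1/2}$ and $\hat e$ changes both components by $\cO(a_t^3)$, by Lemma~\ref{le.spectrum}(b).
\end{proof}

\section{Proofs of Theorem~\ref{the.lower} and Proposition~\ref{pro.upper}}
\begin{proof}[Proof of Theorem~\ref{the.lower}]
Let $r>0$ be small and $n=\lceil2\log_2(1/r)\rceil$. Pad the game \eqref{eq.game} with one primal and one dual coordinate. By Lemma~\ref{le.spectrum}(a), it belongs to $\cQ(L,\mu)$ in the original variables.

Start the core at $r\,e(v_*)$. Since $v_*>v_0$, we can choose the two padded coordinates, with bounded size, so that $\bar v_0=v_*$ exactly. The first step has $P=S=1$ and sets them to zero, where they remain. We may therefore apply Lemma~\ref{le.step} to the core alone, with $m_0=r$ and $h_0=0$.

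Near $v_*$, the curve $\Gamma$ is a graph $v^x=\psi(v^y)$ with $\psi'=\theta(v)\gamma/\eta$. Put $\Delta(v)=v^x-\psi(v^y)$ and $\pi(v)=(\psi(v^y),v^y)$, shrinking $V$ if necessary. Lemma~\ref{le.spectrum}(b,c) gives
\begin{equation}\label{eq.sigma}
|\sigma(v)|\le C\left(|\Delta(v)|+r^2\right).
\end{equation}
At a point of $\Gamma$, the equation $Ge=\sigma e$ reads $He=-(1-\sigma)Ke$. The gradients at $z=e$ thus satisfy $\|g^x\|^2=2(1-\sigma)^2P\|e_X\|^2/\eta$ and $\|g^y\|^2=2(1-\sigma)^2S\|e_Y\|^2/\gamma$. By \eqref{eq.curve} and Lemma~\ref{le.spectrum}(c),
\begin{equation}\label{eq.tangent}
\|g^x\|^2-\psi'\|g^y\|^2=\frac{2(1-\sigma)^2P}{\eta}\left(\|e_X\|^2-\varphi'(P)\|e_Y\|^2\right)=\cO(r^2).
\end{equation}

We claim that, for a small constant $c_0$ and all $t\le c_0r^{-2}$,
\begin{equation}\label{eq.induction}
r/2\le m_t\le2r,\qquad h_t\le r,\qquad|\Delta(\bar v_t)|\le r^2,\qquad\bar v_t\in V .
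\end{equation}
This holds at time $0$. Suppose it holds up to time $t$. For every $s\le t$, Lemma~\ref{le.step} and \eqref{eq.sigma} give
\[
|m_{s+1}-m_s|\le Cr^3,\qquad h_{s+1}\le Cr^3,\qquad\|\bar v_{s+1}-\bar v_s\|\le Cr^2,
\]
where the middle bound sums a geometric series from $h_0=0$. In particular $|\Delta(\bar v_{s+1})|\le Cr^2$, so
\[
z_{s+1}=\pm m_{s+1}\,e(\pi(\bar v_{s+1}))+\cO(r^3).
\]
Taylor's formula for $\psi$ and \eqref{eq.tangent} now yield
\[
\Delta(\bar v_{s+1})-\Delta(\bar v_s)=\|g^x_{s+1}\|^2-\psi'(\bar v^y_{s+1})\|g^y_{s+1}\|^2+\cO(r^4)=\cO(r^4).
\]
None of these constants depends on $c_0$. If $t+1\le c_0r^{-2}$, the total changes of $m$, $\bar v$ and $\Delta$ are at most $Cc_0r$, $Cc_0$ and $Cc_0r^2$. For small $c_0$ and $r$, this proves \eqref{eq.induction} at time $t+1$.

It follows that $\|g_t\|\ge cr$ for all $t\le c_0r^{-2}$. Taking $r$ to be a large constant multiple of $\epsilon$ proves the bound. The statement about RAGDA follows from Lemma~\ref{le.ragda}.
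\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro.upper}]
Here constants depend on $L,\mu,R$ and the hyperparameters. Let $\kappa=L/\mu$, let $\eta_t,\gamma_t$ be the stepsizes of step $t$, and let $\Phi=\max_yf\ge0$. Then $\nabla^2\Phi\preceq2\kappa LI$ and $\nabla\Phi(x_t)=g^x_t+BA_y^{-1}g^y_t$. Hence
\begin{equation}\label{eq.primal}
\Phi(x_{t+1})\le\Phi(x_t)-\left(\tfrac12-\kappa L\eta_t\right)\eta_t\|g^x_t\|^2+\tfrac12\kappa^2\eta_t\|g^y_t\|^2 .
\end{equation}
Also $g^y_{t+1}=(I-\gamma_tA_y)g^y_t-\eta_tB^\top g^x_t$. When $\gamma_t\le1/L$, convexity of the square gives
\begin{equation}\label{eq.dual}
\|g^y_{t+1}\|^2\le(1-\mu\gamma_t)\|g^y_t\|^2+\kappa L\eta_t^2\gamma_t^{-1}\|g^x_t\|^2 .
\end{equation}
Since $\alpha>\beta$, there is a constant $M$ with two properties. First, $\max\{v^x,v^y\}>M$ implies $\kappa L\eta\le1/8$. Second, $v^y>M$ implies $\gamma\le1/L$, $\kappa^2\eta\le\mu\gamma$ and $\kappa L\eta/\gamma\le1/8$. Let $t_0\le\infty$ be the first $t$ with $v^y_{t+1}>M$.

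The steps before $t_0$ have $\sum\|g^y_t\|^2\le M$, and the steps with $v^x_{t+1}\le M$ have $\sum\|g^x_t\|^2\le M$. Summing \eqref{eq.primal} therefore gives $\Phi(x_t)+\sum_{s<t}\eta_s\|g_s\|^2\le C$ for all finite $t\le t_0$. If $t_0$ is finite, then $\|g^y_{t_0}\|\le C$, by the recursion for $g^y$ or, when $t_0=0$, by the initial bound. From $t_0$ on, \eqref{eq.primal} and \eqref{eq.dual} show that $\Phi(x_t)+\|g^y_t\|^2$ decreases by at least $\frac14\eta_t\|g_t\|^2$ per step. Thus $\sum_t\eta_t\|g_t\|^2\le C$. With $u_T=v^x_T+v^y_T$, this gives $u_T^{-\alpha}(u_T-u_0)\le C$, and so $u_T\le C$.
\end{proof}

\section{Proofs of Theorems~\ref{the.dichotomy} and~\ref{the.fixed}}
\begin{proof}[Proof of Theorem~\ref{the.dichotomy}]
The polynomial $q_v$ has a negative coefficient of $\theta^2$ and a positive constant term. It therefore has exactly one positive root, and this root is simple. Monotonicity gives $\langle w_\theta,\nabla\eta\rangle<0$. So (ii) holds if $q_v(1)\ne0$ for some $v>v_0$.

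Otherwise $q_v(1)=0$ for all $v\ge v_0$, by continuity. In terms of $\varrho=\gamma/\eta$, this reads
\[
\varrho\,\partial_{v^x}\varrho+\partial_{v^y}\varrho=0 .
\]
Let $\ell^2=\varrho(v_0)$. Along the ray $v_0+s(\ell^2,1)$, $s\ge0$, we obtain $\frac{d}{ds}\varrho=(\ell^2-\varrho)\,\partial_{v^x}\varrho$. By uniqueness for linear differential equations, $\varrho=\ell^2$ on the whole ray. The function $f_\ell$ has $\|g^x\|^2=\ell^2\|g^y\|^2$ everywhere, so every $v_t$ lies on this ray. Each step then multiplies the gradient by $1+\eta\ell^2-\gamma=1$, which is (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the.fixed}]
Here constants depend on $L,\mu,R$ and the hyperparameters. Let $u_t=v^x_t+v^y_t$ and $\tau_t=u_{t+1}^{-\alpha}$. In the variable $z=(x/\sqrt{\eta^x},y/\sqrt{\eta^y})$, the iteration is
\[
z_{t+1}=(I-\tau_tM)z_t,\qquad \|M\|\le C,\qquad M+M^\top\succeq cI,
\]
for a fixed matrix $M$, and $\|z_t\|\asymp\|g_t\|$.

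Once $u_{t+1}$ exceeds a suitable constant, $\|z_{t+1}\|^2\le\|z_t\|^2-c\tau_t\|g_t\|^2$. At the first such $t$ we have $\|z_t\|\le C$, because either $t=0$ or $\|g_{t-1}\|^2\le u_t\le C$. Hence $\sum_t\tau_t\|g_t\|^2\le C$, and $u_t\le C$ as in the proof of Proposition~\ref{pro.upper}. Consequently $\|z_t\|\le C$, $z_t\to0$, and $\tau_t$ decreases to some $\tau_\infty\ge c$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M$, and put $\tau^{(j)}=2\operatorname{Re}\lambda_j/|\lambda_j|^2$. Then $|\lambda_j|\ge c$ and
\begin{equation}\label{eq.critical}
|1-\tau\lambda_j|^2=1+\tau|\lambda_j|^2\left(\tau-\tau^{(j)}\right).
\end{equation}

\emph{Linear convergence.} Suppose $\tau^{(j)}\le\tau_\infty$, so that $|1-\tau_t\lambda_j|\ge1$ for every $t$. Let $z_t'$ be the component of $z_t$ in the generalized eigenspace of $\lambda_j$. If $z_0'\ne0$, take the largest $i$ with $(M-\lambda_jI)^iz_0'\ne0$. Then $\|(M-\lambda_jI)^iz_t'\|$ is nondecreasing, which contradicts $z_t\to0$. So the trajectory lies in an invariant subspace on which $I-\tau_\infty M$ has spectral radius below $1$. In a suitable norm, $I-\tau_tM$ is a uniform contraction there for large $t$.

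\emph{The bound on $T_\epsilon$.} For $1\le t<T_\epsilon$ we have $\tau_{t-1}-\tau_t\ge c\epsilon^2$. At most $Cd/\epsilon$ of the times $t<T_\epsilon$ can therefore have $|\tau_t-\tau^{(j)}|\le\epsilon$ for some $j$. The remaining times form at most $d+1$ intervals on which no $\tau_t-\tau^{(j)}$ changes sign. Fix one interval. By \eqref{eq.critical}, each $|1-\tau_t\lambda_j|$ is either at most $1-c\epsilon$ throughout it or at least $1+c\epsilon$ throughout it.

Put $M$ in upper triangular form by a unitary change of basis. For an integer $s\ge1$, remove $js$ times from each end of the interval, and let $b_j$ be the largest norm of the last $j$ coordinates of $z_t$ on what remains. Thus $b_0=0$. The next coordinate obeys a scalar recursion with forcing at most $Cb_j$. Solve it forward in time if it contracts and backward if it expands. Since $\|z_t\|\le C$, we obtain
\[
b_{j+1}\le Ce^{-c\epsilon s}+Cb_j/\epsilon,\qquad\text{so}\qquad b_d\le(C/\epsilon)^de^{-c\epsilon s}.
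\]
For $s=\lceil C'd\epsilon^{-1}\log(1/\epsilon)\rceil$ with $C'$ large, any time that remains would be $\epsilon$-stationary. The interval thus contains at most $2ds$ times. Summing over the intervals proves the bound.
\end{proof}

\section{Proof of Theorem~\ref{the.random}}
Let $L,\mu$ be as in Theorem~\ref{the.lower}, for the point $v_*$ of Section~\ref{sec.sharper}, and let $R=\gamma_*\sqrt{v_*^y-v_0^y}$. For large $d$, put $r=R/\sqrt d$ and $n=\lceil\log_2d\rceil$. Pad the game with $d-2n$ dual coordinates. In the original variables they contribute $-\|y^{\rm pad}\|^2/(2\gamma_*)$ to $f$. Constants below may depend on $p$, but not on $d$.

The variable $m=\langle\hat e(v_*),Q(v_*)^{1/2}z_0\rangle$ is a centered Gaussian with standard deviation $\asymp r$. Together with the inequalities of Markov and Chebyshev, this shows that with probability at least $p$,
\[
cr\le|m|\le Cr,\qquad\|z_0^{\rm core}\|\le C\sqrt n\,r,\qquad\left|\|y_0^{\rm pad}\|^2-R^2\right|\le Cr .
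\]
On this event $\bar v_0=v_*+\cO(r)$, so the first step multiplies the padded coordinates by $\cO(r)$. Using $\sigma(v_*)=0$ and Lemma~\ref{le.spectrum}(b), we get
\[
\bar v_1=v_*+\cO(r),\qquad m_1=m+\cO(\sqrt n\,r^2),\qquad h_1\le C\sqrt n\,r .
\]

Suppose that, for $1\le s\le t$,
\begin{equation}\label{eq.induction2}
|m_s-m_1|\le|m_1|/2,\qquad h_s\le\sqrt r,\qquad\bar v_s\in V .
\end{equation}
For small $r$, the error $Ca_s^3$ in Lemma~\ref{le.step} is at most $\chi h_s+Cr^3$. Hence $h_s\le(1-\chi)^{s-1}h_1+Cr^3$ for $s\le t+1$, and
\[
\sum_{s=1}^ta_s^j\le C\left(n^{j/2}+t\right)r^j\qquad(j=2,3).
\]
Since $S=\varphi(P)$ throughout $V$, we also have $0\le\sigma(\bar v_s)\le C4^{-n}\le Cr^2$. Lemma~\ref{le.step} gives
\[
|m_{t+1}-m_1|\le C\left(n^{3/2}+t\right)r^3,\qquad\|\bar v_{t+1}-\bar v_1\|\le C(n+t)r^2 .
\]
For a small constant $c_0$ and large $d$, induction shows that \eqref{eq.induction2} holds up to time $c_0r^{-2}$. Thus $\|g_t\|\ge cr$ for $1\le t\le c_0r^{-2}$, while $\|g_0\|\ge c$. Taking $d=\lfloor c_1\epsilon^{-2}\rfloor$ with $c_1$ small completes the proof. \qed

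\section{Proof of Theorem~\ref{the.single}}
Here constants may depend on $n$ and on the manifolds.

\emph{Step 1: the function.} Write the dual variable as $(y,s)\in\cN\times\R$, with $\cM_x=\cN=\R^n$ in case (a). Choose base points $o_x\in\cM_x$ and $o_y\in\cN$. Let $X,Y$ be normal coordinates at these points, scaled as in Section~\ref{sec.design}, and pad $H$ to the dimensions of $\cM_x$ and $\cN$. For a small $\delta_0>0$ chosen below, put $\gamma_0=\eta^y(v_*^y-\delta_0)^{-\beta}$. In case (a), let $f=\frac12z^\top Hz-s^2/(2\gamma_0)$. In case (b), let
\[
f=\omega_2(y)\left[\omega_1(x)\left(\tfrac12X^\top A_xX+X^\top BY\right)-\tfrac12Y^\top A_yY\right]-M\,\phi(\operatorname{dist}(y,o_y))-\frac{s^2}{2\gamma_0}.
\]
Here $\omega_1,\omega_2$ are smooth cutoffs with compact support in the normal charts, $\omega_1=1$ near $o_x$, and $\omega_2=1$ on the ball of radius $2r_1$ about $o_y$. The function $\phi$ is smooth and convex, vanishes on $[0,r_1]$, and has $\phi''=1$ on $[2r_1,\infty)$.

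The Christoffel symbols are $\cO(r_1)$ on that ball. For small $r_1$, the bracket is therefore strongly concave in $y$ there, uniformly in $x$. By Hessian comparison, $\phi(\operatorname{dist}(\cdot,o_y))$ is convex on $\cN$ and uniformly strongly convex outside the ball. A large $M$ thus makes $f$ geodesically strongly concave in $(y,s)$. The other properties in (b) are immediate.

Near the base point, $f$ equals the quadratic of case (a). In normal coordinates the metric is Euclidean up to $\cO(\|z\|^2)$, and $\Exp_z(u)=z+u+\cO((\|z\|+\|u\|)\|u\|^2)$. So Lemma~\ref{le.step} applies in both cases.

\emph{Step 2: one step of the slow dynamics.} Near $v_*$, the quantities $Q,\sigma,e$ depend only on $v^y$. For small $m_0>0$, start at $z_0=m_0e$, with $e$ evaluated at $v^y=v_*^y-\delta_0$. Choose $s_0>0$ so that $\bar v_0^y=v_*^y-\delta_0$. Then $h_0=0$, and $s_t=0$ for $t\ge1$. Put
\[
\delta_t=v_*^y-\bar v_t^y,\qquad\xi_t=m_t^2/\delta_t^{2n+1}.
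\]
By Lemma~\ref{le.spectrum}(c), $e_Y\ne0$ at $v_*$. Since $He=-(1-\sigma)Ke$, we can shrink $V$ and fix $\nu>0$ such that, for $t\ge1$, $\bar v_t\in V$ and small $m_t$,
\begin{equation}\label{eq.cone}
h_t\le\nu m_t\quad\Longrightarrow\quad\|g^y_t\|\asymp\|g_t\|\asymp m_t .
\end{equation}

Let $0<\xi_-<\xi_+$ be constants, and take $\delta_0$ small in terms of them. Suppose $\xi_0,\dots,\xi_t\in[\xi_-,\xi_+]$. We claim that
\[
0<\delta_j\le\delta_0,\qquad m_j>0,\qquad h_j\le\nu m_j,\qquad\bar v_j\in V\qquad(j\le t+1).
\]
Assume this up to time $t$. Then $m_t^2\le\xi_+\delta_t^{2n+1}$ and $\sigma(\bar v_t)\asymp\delta_t^{2n}$. Lemma~\ref{le.step} gives
\[
m_{t+1}=m_t\left(1-2\sigma(\bar v_t)+\cO(m_t^2)\right),\qquad
h_{t+1}\le(1-2\chi)\nu m_t+Cm_t^3\le\nu m_{t+1}.
\]
By \eqref{eq.cone} at the earlier times, the total increase of $v^x$ through time $t+1$ is at most $C(m_0^2+\delta_0+m_t^2)$, and $|\delta_{t+1}|\le\delta_0+Cm_t^2$. Hence $\bar v_{t+1}\in V$. Applying \eqref{eq.cone} at time $t+1$ now gives
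\begin{equation}\label{eq.delta}
\delta_t-\delta_{t+1}=\|g^y_{t+1}\|^2\asymp m_t^2=\xi_t\delta_t^{2n+1}.
\end{equation}
So $\delta_{t+1}\in[\delta_t/2,\delta_t]$, and the claim follows by induction. Taking logarithms,
\[
\log\frac{\xi_{t+1}}{\xi_t}=-4\sigma(\bar v_t)+(2n+1)\frac{\delta_t-\delta_{t+1}}{\delta_t}+o(\delta_t^{2n}),
\]
where the error is uniform as $\delta_0\to0$ with $\xi_\pm$ fixed. There are therefore constants $0<c<C$, independent of $\xi_\pm$, such that
\[
c\,\xi_t-C-o(1)\le\delta_t^{-2n}\log\frac{\xi_{t+1}}{\xi_t}\le C\xi_t-c+o(1).
\]
Choose $\xi_-=c/(2C)$ and $\xi_+=2C/c$, and then fix $\delta_0$ small. With these choices,
\begin{equation}\label{eq.exit}
\xi_t=\xi_-\ \Longrightarrow\ \xi_{t+1}<\xi_-,\qquad\qquad\xi_t=\xi_+\ \Longrightarrow\ \xi_{t+1}>\xi_+ .
\end{equation}

\emph{Step 3: shooting.} Parametrize the initial points by $\xi_0\in[\xi_-,\xi_+]$. Let $I_+$ and $I_-$ be the sets of parameters for which $\xi_t$ first leaves this interval above and below, respectively. They are disjoint, and \eqref{eq.exit} gives $\xi_\pm\in I_\pm$. By \eqref{eq.exit} again, a trajectory from $I_+$ stays strictly above $\xi_-$ until it leaves. Continuity of finitely many steps then shows that $I_+$ is relatively open. The same holds for $I_-$.

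An interval is connected, so some parameter lies in neither set. For this parameter, $\xi_t\asymp1$ at all times. By \eqref{eq.delta}, $\delta_{t+1}^{-2n}-\delta_t^{-2n}\asymp1$, and so $\delta_t\asymp t^{-1/(2n)}$. Finally,
\[
\|g_t\|\asymp\|z_t\|\asymp m_t\asymp\delta_t^{\,n+\frac12}\asymp t^{-\frac12-\frac1{4n}} .
\]
This proves both cases. \qed

\end{document}
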